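\documentclass[a4paper,onecolumn,11pt,unpublished]{quantumarticle}
\pdfoutput=1
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=quantumviolet]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tp}{\mathsf{T}}

\title{Spectral optimality of retrodictive tests: a~proof from a single measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A retrodictive test couples two quantum preparation devices into a forward and a reverse classical process. Buscemi showed that, for full-rank states in finite dimension and finite alphabets, the spectral devices minimize the $f$-divergence between the two processes for every operator-convex generator $f$. His proof optimizes the devices in turn, by two rounds of operator Jensen, and relies on the theorem that $uf(1/u)$ is operator convex whenever $f$ is. Here we give a proof in one step, which does not use that theorem. The forward process is a single measurement on a purification of the prepared state, and its likelihood ratio is an unbiased estimator of an observable that does not depend on the devices. One application of operator Jensen then gives the minimum. We include the short standard proof of that inequality, so that the whole argument rests on one use of the definition of operator convexity. Vanishing input probabilities are covered by continuity, and the version with a quantum channel follows by changing only the measured state.
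\end{abstract}

\section{Introduction}\label{sec:introduction}

A quantum divergence acquires an operational meaning when it is the optimal value of a classical divergence over a family of experiments. Matsumoto's reverse tests give such a meaning to the maximal $f$-divergences \citep{matsumoto}. Buscemi's \textit{retrodictive tests} \citep{buscemi} use two reverse tests, for pairs $(\rho,\gamma)$ and $(\sigma,\gamma)$, and let each device be read out by the Petz transpose of the other. The result is a forward law $F$ and a reverse law $R$ on pairs of labels.

The main theorem of \citep{buscemi} determines the least value of $D_f(R\Vert F)$. For full-rank states in finite dimension, finite alphabets, and operator-convex $f$, it is attained by the two spectral reverse tests. Suitable choices of $\gamma$ turn this value into the standard \citep{petz}, maximal \citep{matsumoto}, and geodesic \citep{capel} quantum $f$-divergences.

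The difficulty is that both devices enter both laws. The original proof, the only one known to us, deals with them in turn. For each label of the first device, it applies operator Jensen to the second. It then regroups the sum and, for each label of the second device, now spectral, applies operator Jensen to the first. This second round involves a different function, the conjugate generator $\widetilde f(u)=uf(1/u)$, whose operator convexity is a separate theorem \citep{matsumoto}, \citep[Appendix~A]{hiaimosonyi}.

We show that the two devices need not be separated. The forward process can be run as one measurement on a purification of $\rho$. If its outcome $(i,j)$ is assigned the value of the likelihood ratio of $R$ to $F$, then the mean operator of the measurement is \textit{the same for all implementations} with positive input probabilities. The theorem thereby becomes the statement that, among measurements with a given mean operator, the projective one has the least expectation of $f$. This is operator Jensen, applied once and to $f$ itself. At the price of one tensor product, the second round, the intermediate implementation, and the theorem on conjugate generators all drop out.

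The tools are old. Applying Jensen's inequality to a relative modular operator is Petz's method for quasi-entropies \citep{petz}. The closest precedent for our computation is Effros's proof that operator perspectives are jointly convex \citep[Theorem~2.2]{effros}, from which we take the normalization of positive operators by the inverse square root of their sum. Preparing an ensemble by measuring a purification is the construction of Hughston, Jozsa, and Wootters \citep{hjw}. From \citep{buscemi} we keep the parametrization by weighted POVMs, the optimizer, and the limit that accommodates zero weights. Our contribution is the observation that these tools reduce the coupled optimization to a single measurement with a fixed mean.

Section~\ref{sec:tests} fixes the setting, and Section~\ref{sec:optimality} contains the complete proof. Section~\ref{sec:endpoint} checks that its one ingredient, operator convexity, is also necessary. Section~\ref{sec:channel} treats tests containing a quantum channel.

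\section{Retrodictive tests and weighted POVMs}\label{sec:tests}

This section recalls the setting of \citep[Section~2]{buscemi}. Throughout, $\rho,\sigma,\gamma$ are full-rank density operators, and all Hilbert spaces are finite dimensional.

\begin{definition}\label{def:implementation}
An \textit{admissible implementation} is given by finite families of states $\{\tau_i\}$, $\{\upsilon_j\}$ and probability distributions $\{a_i\}$, $\{g_i\}$, $\{b_j\}$, $\{h_j\}$, with all $g_i,h_j>0$, such that
\begin{align}
\sum_ig_i\tau_i&=\gamma,&
\sum_ia_i\tau_i&=\rho,&
\sum_jh_j\upsilon_j&=\gamma,&
\sum_jb_j\upsilon_j&=\sigma.
\label{eq:ensembles}
\end{align}
Its retrodictive POVMs are $E_i=g_i\gamma^{-1/2}\tau_i\gamma^{-1/2}$ and $H_j=h_j\gamma^{-1/2}\upsilon_j\gamma^{-1/2}$. Its forward and reverse laws are $F_{ij}=a_i\Tr[\tau_iH_j]$ and $R_{ij}=b_j\Tr[\upsilon_jE_i]$.
\end{definition}

Introduce the \textit{weights} $\lambda_i=a_i/g_i$ and $\mu_j=b_j/h_j$, which may vanish, and the spectral decompositions
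\begin{align}
A&:=\gamma^{-1/2}\rho\gamma^{-1/2}=\sum_k\alpha_kP_k,&
B&:=\gamma^{-1/2}\sigma\gamma^{-1/2}=\sum_l\beta_lQ_l,
\label{eq:AB}
\end{align}
in which $\alpha_k,\beta_l>0$. Multiplying \eqref{eq:ensembles} by $\gamma^{-1/2}$ on both sides gives
\begin{align}
\sum_iE_i&=I,&
\sum_i\lambda_iE_i&=A,&
\sum_jH_j&=I,&
\sum_j\mu_jH_j&=B,
\label{eq:constraints}
\end{align}
and the two laws take the form
\begin{align}
F_{ij}&=\lambda_iJ_{ij},&
R_{ij}&=\mu_jJ_{ij},&
J_{ij}&:=\Tr[H_j\sqrt\gamma E_i\sqrt\gamma].
\label{eq:laws}
\end{align}

Every solution of \eqref{eq:constraints} with nonzero effects $E_i,H_j\geq0$ and nonnegative weights arises in this way. One takes $g_i=\Tr[\gamma E_i]$, $\tau_i=\sqrt\gamma E_i\sqrt\gamma/g_i$, $a_i=\lambda_ig_i$, and likewise for the second device. Then \eqref{eq:ensembles} holds, and its traces show that the distributions are normalized. The \textit{spectral implementation} is the one with effects $P_k,Q_l$ and weights $\alpha_k,\beta_l$.

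\section{Spectral optimality from a single measurement}\label{sec:optimality}

Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. The limits $f(0)=\lim_{u\downarrow0}f(u)$ and $f'_\infty=\lim_{u\to\infty}f(u)/u$ exist in $(-\infty,+\infty]$. In the classical divergence $D_f(R\Vert F)$, the record $(i,j)$ contributes $F_{ij}f(R_{ij}/F_{ij})$ if $F_{ij}>0$, contributes $f'_\infty R_{ij}$ if $F_{ij}=0<R_{ij}$, and otherwise contributes nothing. By \eqref{eq:laws}, these three cases are summarized by
\begin{align}
D_f(R\Vert F)=\lim_{\varepsilon\downarrow0}\sum_{i,j}
(\lambda_i+\varepsilon)f\!\left(\frac{\mu_j+\varepsilon}{\lambda_i+\varepsilon}\right)J_{ij}.
\label{eq:divergence}
\end{align}

The function $f$ is \textit{operator convex} if
\begin{align}
f\!\left(\frac{X+Y}{2}\right)\leq\frac{f(X)+f(Y)}{2}
\label{eq:midpoint}
\end{align}
for all positive definite matrices $X,Y$ of equal size. We need operator Jensen for a POVM \citep{davis,hansenpedersen}. Its standard proof, by Naimark dilation and a reflection, is included for completeness.

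\begin{lemma}[Operator Jensen]\label{lem:jensen}
Let $f$ be operator convex, let $\{M_x\}$ be a finite POVM, and let $\Delta=\sum_xu_xM_x$ with all $u_x>0$. Then $f(\Delta)\leq\sum_xf(u_x)M_x$.
\end{lemma}

\begin{proof}
Take the isometry $W=\sum_x|x\rangle\otimes\sqrt{M_x}$, the operator $L=\sum_xu_x|x\rangle\langle x|\otimes I$, and the self-adjoint unitary $S=2WW^\dagger-I$, for which $SW=W$. The midpoint $N=\frac12(L+SLS)$ satisfies $NW=WW^\dagger LW=W\Delta$, and hence $f(N)W=Wf(\Delta)$. By \eqref{eq:midpoint},
\[
f(\Delta)=W^\dagger f(N)W
\leq\tfrac12W^\dagger\bigl(f(L)+Sf(L)S\bigr)W
=W^\dagger f(L)W=\sum_xf(u_x)M_x.\qedhere
\]
\end{proof}

\begin{theorem}[Simultaneous spectral optimality; {\citep[Theorem~3.1]{buscemi}}]\label{thm:main}
For full-rank states $\rho,\sigma,\gamma$ on a finite-dimensional Hilbert space, and for operator-convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, the minimum over all admissible implementations is
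\begin{align}
\min D_f(R\Vert F)
=\sum_{k,l}\alpha_kf\!\left(\frac{\beta_l}{\alpha_k}\right)\Tr[Q_l\sqrt\gamma P_k\sqrt\gamma].
\label{eq:minimum}
\end{align}
It is attained by the spectral implementation, which is the same for all such $f$.
\end{theorem}

\begin{proof}
By \eqref{eq:laws}, the right-hand side is the divergence of the spectral implementation, so only the lower bound needs proof. Put $K=\sqrt\gamma\sqrt A$ and $|\psi\rangle=\sum_nK|n\rangle\otimes|n\rangle$. With transposes taken in the orthonormal basis $\{|n\rangle\}$,
\begin{align}
\langle\psi|X\otimes Y^\tp|\psi\rangle=\Tr[XKYK^\dagger].
\label{eq:purification}
\end{align}
When all weights are positive, define
\begin{align*}
M_{ij}=H_j\otimes\bigl(\lambda_iA^{-1/2}E_iA^{-1/2}\bigr)^\tp\geq0.
\end{align*}
Equation~\eqref{eq:purification} and the four constraints \eqref{eq:constraints} give
\begin{align}
\langle\psi|M_{ij}|\psi\rangle&=\lambda_iJ_{ij},&
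\sum_{i,j}M_{ij}&=I,&
\sum_{i,j}\frac{\mu_j}{\lambda_i}M_{ij}&=B\otimes(A^{-1})^\tp=:\Delta.
\label{eq:key}
\end{align}
Therefore, by Lemma~\ref{lem:jensen},
\begin{align}
\sum_{i,j}f\!\left(\frac{\mu_j}{\lambda_i}\right)M_{ij}
\geq f(\Delta)
=\sum_{k,l}f\!\left(\frac{\beta_l}{\alpha_k}\right)Q_l\otimes P_k^\tp.
\label{eq:operator-bound}
\end{align}
The expectation of the left-hand side in $\psi$ is $D_f(R\Vert F)$. That of the right-hand side is the sum in \eqref{eq:minimum}, because $KP_kK^\dagger=\alpha_k\sqrt\gamma P_k\sqrt\gamma$.

This argument does not use the normalization of $F$ or $R$. For arbitrary weights, it therefore applies to $\lambda_i+\varepsilon$ and $\mu_j+\varepsilon$, which satisfy \eqref{eq:constraints} with $A+\varepsilon I$ and $B+\varepsilon I$. The projections $P_k,Q_l$ are unchanged and $\alpha_k,\beta_l>0$, so \eqref{eq:divergence} gives the bound as $\varepsilon\downarrow0$.
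\end{proof}

\begin{remark}[Meaning of the measurement]
Since $KK^\dagger=\rho$, the vector $\psi$ purifies $\rho$. For positive weights, the second factor of $M_{ij}$ acts on the purifying system and prepares $\tau_i$ with probability $a_i$, while the first factor is the forward readout. Thus $\{M_{ij}\}$ is the forward process itself, and $\mu_j/\lambda_i$ equals $R_{ij}/F_{ij}$ on every record that can occur. The content of \eqref{eq:key} is that this ratio is an unbiased estimator of $\Delta$, where neither $\psi$ nor $\Delta$ depends on the devices.
\end{remark}

\begin{remark}[Origin of the quasi-entropy]
Identify a matrix $X$ with the vector $\sum_nX|n\rangle\otimes|n\rangle$. Then $\Delta$ is the relative modular operator $X\mapsto BXA^{-1}$, and $\psi$ is $\sqrt\gamma\sqrt A$. The bound $\langle\psi|f(\Delta)|\psi\rangle$ is therefore Petz's quasi-entropy $S_f^{\sqrt\gamma}(B\Vert A)$ in its defining form \citep{petz}. This accounts for the identification made in \citep[Remark~3.2]{buscemi}.
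\end{remark}

\section{Endpoint reference: necessity of operator convexity}\label{sec:endpoint}

The only inequality for $f$ used above is \eqref{eq:midpoint}. No weaker hypothesis would suffice, because \eqref{eq:midpoint} can be recovered from the case $\gamma=\rho$. This case is Matsumoto's reverse-test problem \citep{matsumoto}, and we claim no novelty for the following routine observation.

\begin{proposition}\label{prop:converse}
Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. If \eqref{eq:minimum} holds at $\gamma=\rho$ for all full-rank $\rho,\sigma$ in every finite dimension, then $f$ is operator convex.
\end{proposition}

\begin{proof}
Let $X,Y>0$ act on $\mathbb C^n$, put $Z=(X+Y)/2$, and let $\rho_0$ be any full-rank state on $\mathbb C^n$. Choose $p\in(0,1)$ and $c>0$ with $p\Tr[\rho_0Z]+(1-p)c=1$. On $\mathbb C^n\oplus\mathbb C$, define the full-rank states
\begin{align*}
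\gamma=\rho=p\rho_0\oplus(1-p),
\qquad
\sigma=\sqrt\rho\,(Z\oplus c)\sqrt\rho.
\end{align*}
Then $A=I$ and $B=Z\oplus c$, and the right-hand side of \eqref{eq:minimum} is $\Tr[\rho f(B)]$.

Take the first POVM to be $\{I\}$, with weight $1$. Let the second consist of one half of each spectral projection of $X\oplus c$ and one half of each spectral projection of $Y\oplus c$, weighted by the corresponding eigenvalues. These data satisfy \eqref{eq:constraints}, so
\begin{align*}
0\leq D_f(R\Vert F)-\Tr[\rho f(B)]
=p\Tr\!\left[\rho_0\left(\frac{f(X)+f(Y)}{2}-f(Z)\right)\right].
\end{align*}
Full-rank states are dense among all states, so \eqref{eq:midpoint} follows.
\end{proof}

\section{Tests containing a quantum channel}\label{sec:channel}

Following \citep[Section~6]{buscemi}, let $\mathcal E$ be a quantum channel, let $\rho,\gamma$ be full-rank input states, and take the support of $\eta=\mathcal E(\gamma)$ as the output space. Let $\sigma$ be a full-rank state on that space. The second device now acts on the output and has reference $\eta$. Thus $\eta$ replaces $\gamma$ in the third constraint of \eqref{eq:ensembles} and in the formulas for $H_j$, $h_j$, $\upsilon_j$, and $B$. In terms of the Petz transpose $\mathcal R(X)=\sqrt\gamma\,\mathcal E^\dagger(\eta^{-1/2}X\eta^{-1/2})\sqrt\gamma$, the two laws are
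\begin{align*}
F_{ij}=a_i\Tr[H_j\mathcal E(\tau_i)],
\qquad
R_{ij}=b_j\Tr[E_i\mathcal R(\upsilon_j)].
\end{align*}
The constraints \eqref{eq:constraints} are unchanged. Substitution gives \eqref{eq:laws}, and hence \eqref{eq:divergence}, with $J_{ij}=\Tr[H_j\mathcal E(\sqrt\gamma E_i\sqrt\gamma)]$.

\begin{theorem}[Channel version; {\citep[Theorem~6.1]{buscemi}}]\label{thm:channel}
In this finite-dimensional, full-rank setting, for every operator-convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, the spectral implementation attains
\begin{align}
\min D_f(R\Vert F)
=\sum_{k,l}\alpha_kf\!\left(\frac{\beta_l}{\alpha_k}\right)
\Tr[Q_l\,\mathcal E(\sqrt\gamma P_k\sqrt\gamma)].
\label{eq:channel-minimum}
\end{align}
\end{theorem}

\begin{proof}
Inequality \eqref{eq:operator-bound} involves neither the state nor the channel, and its two tensor factors may have different dimensions. Take its expectation in $\omega=(\mathcal E\otimes\mathrm{id})(|\psi\rangle\langle\psi|)\geq0$. By \eqref{eq:purification},
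\begin{align*}
\Tr[\omega\,(X\otimes Y^\tp)]=\Tr[X\,\mathcal E(KYK^\dagger)],
\end{align*}
so the two sides become $D_f(R\Vert F)$ and the sum in \eqref{eq:channel-minimum}. The latter is the divergence of the spectral implementation. Zero weights are covered by \eqref{eq:divergence}, as in Theorem~\ref{thm:main}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The four constraints \eqref{eq:ensembles} are naturally grouped by device, and that grouping leads to a proof in two stages. The identities \eqref{eq:key} group them by process. The distributions $\{a_i\}$ and $\{h_j\}$, which enter the forward process, make $\{M_{ij}\}$ a POVM. The distributions $\{g_i\}$ and $\{b_j\}$, which enter the reverse process, fix its mean. Each constraint is used once, and the coupling between the devices is carried entirely by the measured state. This is why inserting a channel requires no further inequality.

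The two-stage argument of \citep{buscemi} also shows that either device can be made spectral, with the other held fixed, without increasing the divergence. That property has its own interest, but it is not part of Theorem~\ref{thm:main} or Theorem~\ref{thm:channel}, and the proof above shows that neither theorem depends on it.

\end{document}
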